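# A Weyl Law for the Bias of LTI Koopman Models of Strongly Accessible Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heeg and Worthmann observed that enlarging the dictionary of a linear time-invariant (LTI) Koopman model can trade autonomous error for input-dependent error. We determine this trade-off, over all dictionaries, for real-analytic, strongly accessible control-affine systems. On a torus, consider the largest number of orthonormal observables for which the two root-mean-square residuals are at most $\alpha$ and $\beta$. For large $\alpha$ and $\beta$, this number is comparable to $\int dx/\operatorname{vol}\mathcal R(x)$, where $\mathcal R(x)$ is the set reachable from $x$ at time $1/\alpha$ with inputs of size $\alpha/\beta$. The residual of every orthonormal dictionary of size $N$ therefore grows at least like $N^{1/Q}$. The exponent $Q$ is read off from Lie brackets and is sharp if the bracket growth is the same at every point. A state-dependent input term of rank $k$ adds only $O(k)$ observables. On bounded domains, we prove interior versions, assuming drift invariance of the domain or a growth bound on the model. An analogous law holds for short-horizon prediction by sampled models. All errors refer to the lifted state.

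## I. Introduction

Koopman methods replace a nonlinear system by linear equations for a list of functions of its state, called observables. The usual remedy for an inaccurate model is to lengthen the list.

For control systems, the most convenient lifted models have the LTI form $\dot z=Az+Bu$, because it leads to convex predictive control [2]. A constant input matrix is, however, a structural restriction [3], [4]. Exact LTI representations are now well understood. Shang et al. [5] characterize them in discrete time, Deka [6] gives Lie-bracket conditions, and Bartzioka and Khosravi [7] bound the dimension of their controllable part. Heeg and Worthmann [1] show that, for a directionally excitable system, an exact representation containing the coordinate maps consists of affine functions only.

Models used in practice are approximate. In [1], their error is split into an autonomous and an input-dependent part and is bounded from above for a given dictionary. A numerical example shows the second part growing as the first shrinks. Removing the second part by design, as proposed in [8], is found to create a new autonomous error. These findings, like accuracy measures for a fixed dictionary [9], leave open whether a better dictionary, for instance a learned one, can keep both parts bounded as it grows.

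We show that it cannot if the system is analytic and strongly accessible, and we find the order of the best compromise. On a torus, the result reads

$$
\text{largest dictionary with errors at most }(\alpha,\beta)\;\asymp\;\int\frac{dx}{\operatorname{vol}\mathcal R(x;\,1/\alpha,\,\alpha/\beta)}
$$

for large $\alpha,\beta$ and orthonormal dictionaries. Here $\mathcal R(x;T,\sigma)$ is the set reachable at time $T$ with inputs of size at most $\sigma$. On a domain with boundary, the bounds hold in the interior form of Theorem 1 and Corollary 1. The upper bound persists for bilinear corrections of low rank, and it fails if strong accessibility is lost at a single point. To our knowledge, these are the first matching bounds on the LTI residual over all dictionaries.

The integral is of the type that counts eigenvalues of subelliptic operators in the work of Métivier [10] and of Fefferman and Phong [11]. We use the scaling theory of Nagel, Stein and Wainger [12], extended to several parameters by Tao and Wright [13] and by Street [14]. Our upper bound rests on a forward-in-time relative of Jerison's Poincaré inequality [15], obtained with Krener's accessibility argument [16]. The matching dictionaries are built from space-time bump functions by Fourier analysis and Hilbert's inequality [17].

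Section II defines the errors and the integral. Section III states the main theorems, and Section IV derives growth rates and treats examples. The main proofs are in the appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or induced matrix norm, and $\|\cdot\|_2$ is the $L^2$ norm. For a vector field $v$, $e^{tv}$ is its flow and $\mathcal L_v\psi=\langle\nabla\psi,v\rangle$, applied componentwise. We write $a\asymp b$ if $ca\le b\le Ca$. Unless stated otherwise, the positive constants $c,C,R$ depend only on the system and on the sets fixed in Section II. They may change from line to line.

## II. Problem Setting

Consider

$$
\dot x=f(x)+\sum_{j=1}^m g_j(x)u_j \tag{1}
$$

on $\mathbb R^n$, where some coordinates may be angles. Fix a bounded open set $X$ and compact sets $K_0,K$ with $\operatorname{int}K_0\ne\emptyset$, $K_0\subset\operatorname{int}K$ and $K\subset X$. If all coordinates are angles, we may take $K_0=K=X=\mathbb T^n$, which we call the *torus case*. Throughout, $f,g_1,\dots,g_m$ are real analytic near $\overline X$, and $\omega:=\sup_X|\operatorname{div}f|$.

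A *lifting* is a map $\Psi\in\mathcal C^1(\overline X,\mathbb R^N)$. It is *orthonormal* if $\int_X\Psi\Psi^\top dx=I$, which a change of basis achieves for any linearly independent dictionary. We denote the eigenvalues of $\int_K\Psi\Psi^\top dx$ by $\lambda_1\ge\dots\ge\lambda_N$.

**Definition 1** (Lifted model). A model of *input rank* $k\ge0$ is an equation $\dot z=Az+B\sum_j\phi_j(x)u_j$ with $A\in\mathbb R^{N\times N}$, $B\in\mathbb R^{N\times k}$ and continuous $\phi_j:\overline X\to\mathbb R^k$. Its residuals are

$$
r_0:=\mathcal L_f\Psi-A\Psi,\qquad r_j:=\mathcal L_{g_j}\Psi-B\phi_j\quad(1\le j\le m).
$$

Its *autonomous* and *input-dependent errors* are

$$
E_0:=\|r_0\|_{L^2(X)},\qquad E_1:=\Big(\sum_{j=1}^m\|r_j\|_{L^2(X)}^2\Big)^{1/2}.
$$

For orthonormal liftings, $e_i:=E_i/\sqrt N$ is the root-mean-square error per observable.

LTI models are the case $k=m$ with $\phi_j$ the $j$-th unit vector. A bilinear model $\dot z=Az+\sum_j(b_j+A_jz)u_j$ fits the definition with $k=\operatorname{rank}[b_1,\dots,b_m,A_1,\dots,A_m]$.

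An *input bracket* is an iterated Lie bracket of $f,g_1,\dots,g_m$ in which some $g_j$ occurs. The fields $g_j$ themselves count as input brackets. A bracket has *bidegree* $(a,b)$ and *length* $a+b$ if $f$ occurs $a$ times and input fields occur $b$ times.

**Assumption 1** (Strong accessibility [18]). The input brackets span $\mathbb R^n$ at every point of $\overline X$.

Let $Z_1,\dots,Z_q$ be the input brackets of length at most $\ell$, with bidegrees $(a_i,b_i)$ and with $Z_j=g_j$ for $j\le m$. The integer $\ell$ is provided by Lemma 1 in the appendix. By that lemma, a larger $\ell$ changes the next definition only by bounded factors when $\tau,\delta\le1$.

**Definition 2** (Capacity). For $\tau,\delta,\alpha,\beta>0$ and $D\subset X$, let

$$
\Lambda(x;\tau,\delta):=\max_{i_1,\dots,i_n}\big|\det\big(\tau^{a_{i_1}}\delta^{b_{i_1}}Z_{i_1}(x),\dots,\tau^{a_{i_n}}\delta^{b_{i_n}}Z_{i_n}(x)\big)\big|,
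$$

$$
\mathcal N_D(\alpha,\beta):=\int_D\frac{dx}{\Lambda(x;1/\alpha,1/\beta)}.
$$

The function $\Lambda$ is a maximum of finitely many monomials in $(\tau,\delta)$. Hence $\mathcal N_D$ is nondecreasing, and multiplying $\alpha$ or $\beta$ by a constant changes it by a bounded factor. We use this without further mention.

The capacity has a direct meaning for control. Let $\mathcal R(x;T,\sigma)$ be the set of states reachable from $x$ at time $T$ with $\|u(t)\|\le\sigma$.

**Proposition 1.** *Under Assumption 1, $\operatorname{vol}\mathcal R(x;T,\sigma)\asymp\Lambda(x;T,\sigma T)$ for all $x\in\overline X$ and all sufficiently small $T>0$ and $\sigma T>0$.*

The proof is in the appendix.

## III. On the Capacity of LTI Koopman Models

The first part of the main theorem says that a lifting with small residuals is nearly constant on cells of the size of reachable sets, apart from a few directions in the lifted space. It requires no normalization, and its constants do not depend on $N$. The second part provides dictionaries of matching size.

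**Theorem 1.** *Let Assumption 1 hold. There are constants $c,C,R$ such that the following holds for all $\alpha,\beta\ge R$.*

*(a) The set $K$ has a partition into at most $C\mathcal N_X(\alpha,\beta)$ cells with the following property. For every lifting and every model of input rank $k$, there are an orthogonal projection $\Pi$ on $\mathbb R^N$ with $\dim\ker\Pi\le Ck$ and a cellwise constant function $\bar\Psi$ such that*

$$
\int_K\|\Pi\Psi-\bar\Psi\|^2dx\le C\kappa^2\Big(\frac{E_0^2}{\alpha^2}+\frac{E_1^2}{\beta^2}\Big),\qquad \kappa:=\max_{0\le t\le1/\alpha}\|e^{At}\|. \tag{2}
$$

*In particular,*

$$
\sum_{i>C(k+\mathcal N_X(\alpha,\beta))}\lambda_i\le C\kappa^2\Big(\frac{E_0^2}{\alpha^2}+\frac{E_1^2}{\beta^2}\Big). \tag{3}
$$

*(b) There are a smooth orthonormal lifting supported in $K$, with $N\ge c\,\mathcal N_{K_0}(\alpha,\beta)$, and an LTI model with $\|e^{At}\|\le e^{\omega|t|/2}$, such that every unit vector $v\in\mathbb R^N$ satisfies*

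$$
\|v^\top r_0\|_2\le\alpha,\qquad \sum_{j=1}^m\|v^\top r_j\|_2^2\le\beta^2 .
$$

*In particular, $e_0\le\alpha$ and $e_1\le\beta$.*

Part (a) may be applied with any neighborhood of $K$ in $X$ in place of $X$. The two capacities can thus be taken over sets that are as close as desired. For orthonormal liftings, the factor $\kappa$ can often be removed.

**Corollary 1.** *Let Assumption 1 hold, and let $\vartheta\in(0,1]$ and $\kappa_0\ge1$. Consider an orthonormal lifting with $\int_K\|\Psi\|^2dx\ge\vartheta N$ and a model of input rank $k$. Suppose that $X$ is forward or backward invariant under the drift, or that $\|e^{At}\|\le\kappa_0$ for $t\in[0,1]$. Then*

$$
N\le C_*\big(k+\mathcal N_X(1+e_0,\,1+e_1)\big), \tag{4}
$$

*where $C_*$ also depends on $\vartheta$ and $\kappa_0$.*

*In the torus case, (4) holds for all orthonormal liftings and all models. There, for $\alpha,\beta\ge R$, the largest $N$ admitting an LTI model with $e_0\le\alpha$ and $e_1\le\beta$ is $\asymp\mathcal N_X(\alpha,\beta)$.*

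*Proof.* Suppose that $X$ is forward invariant. Replace $A$ by the Galerkin matrix $\int_X(\mathcal L_f\Psi)\Psi^\top dx$, which does not increase $e_0$. For $\psi=v^\top\Psi$ and $t\ge0$, a change of variables gives

$$
\int_X(\psi\circ e^{tf})^2dx\le e^{\omega t}\int_X\psi^2dx.
$$

Differentiating at $t=0$ yields $v^\top Av\le\frac\omega2\|v\|^2$, so $\|e^{At}\|\le e^{\omega t/2}$ for $t\ge0$. If $X$ is backward invariant, first replace $(f,A)$ by $(-f,-A)$, which preserves $\Lambda$, $e_0$ and $e_1$. Thus $\kappa$ is bounded in all cases.

Apply (3) with $\alpha=R'(1+e_0)$ and $\beta=R'(1+e_1)$. For a large constant $R'$, the right-hand side is at most $\vartheta N/2$. Since $\lambda_i\le1$ and $\sum_i\lambda_i\ge\vartheta N$, we obtain (4). The last assertion follows from Theorem 1(b) and $\mathcal N_X(\alpha,\beta)\ge c$. ∎

**Remark 1.** The models in Theorem 1(b) have $B=0$. A constant input matrix therefore does not affect the order of the capacity. By (4), a dictionary far above capacity needs an input rank proportional to $N$.

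**Remark 2.** On $\mathbb R^n$, the affine functions can be added to the dictionary of Theorem 1(b) at the cost of a constant factor in the two residual bounds. Indeed, if $p$ is affine and $\psi$ is supported in $K$, then $\|p\|_2\le C\|p\|_{L^2(X\setminus K)}\le C\|p+\psi\|_2$.

The same law governs prediction, where the upper bound needs neither invariance nor a growth bound. Let $\mathcal U$ be the set of inputs on $[0,T]$ with $\|u(t)\|\le\sigma$ that are constant on each of $H$ equal subintervals. An *additive predictor* has the form $z_{\rm free}(x)+z_{\rm in}(u)$, with $z_{\rm free}$ measurable and $z_{\rm in}$ linear. Every continuous-time or sampled LTI model yields such a predictor. Its error is defined by

$$
E_T^2:=\sup_{u\in\mathcal U}\int_{X_u}\big\|\Psi(x(T;x,u))-z_{\rm free}(x)-z_{\rm in}(u)\big\|^2dx,
$$

where $X_u$ is the set of initial states whose trajectories stay in $X$ on $[0,T]$.

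**Theorem 2.** *Let Assumption 1 hold.*

*(a) If $0<T,\sigma T\le c$ and $H\ge R$, then every lifting and every additive predictor satisfy*

$$
\sum_{i>C\mathcal N_X(1/T,\,1/(\sigma T))}\lambda_i\le CE_T^2 .
$$

*(b) Let $\varepsilon\in(0,1)$ and $0<T,\sigma T\le c\varepsilon$. There are an orthonormal lifting supported in $K$ and an LTI model with $N\ge c_\varepsilon\mathcal N_{K_0}(1/T,1/(\sigma T))$ and $E_T^2\le\varepsilon^2N$ for every $H$. The constant $c_\varepsilon>0$ also depends on $\varepsilon$.*

For a constant input matrix, Assumption 1 implies the directional excitability of [1]. This is because all input brackets take values in the smallest subspace that contains the input directions and is invariant under every Jacobian of $f$. The converse fails, for instance for $\dot x_1=x_1x_2$, $\dot x_2=u$ at $x_1=0$. The next result shows that the stronger condition is needed here.

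**Proposition 2.** *Suppose that the input brackets fail to span $\mathbb R^n$ at some $x^0\in X$. Then there are orthonormal liftings of arbitrarily large dimension, supported in a fixed compact subset of $X$, with LTI models for which $e_0$, $e_1$ and $\max_{0\le t\le1}\|e^{At}\|$ stay bounded.*

## IV. Growth of the LTI Modeling Bias

Let $Q(x)$ be the least total length of $n$ input brackets that are linearly independent at $x$, and let $Q:=\max_{\overline X}Q(x)$.

**Corollary 2.** *Under the hypotheses of Corollary 1, every model with $k\le N/(2C_*)$ satisfies*

$$
1+e_0+e_1\ge cN^{1/Q},
$$

*where $c$ also depends on $C_*$. If $Q(x)$ is constant on $\overline X$, then Theorem 1(b) provides LTI models with arbitrarily large $N$ and $e_0+e_1\le CN^{1/Q}$.*

*Proof.* By Lemma 1, $Q(x)$ is attained by brackets among $Z_1,\dots,Z_q$. Compactness gives $\Lambda(x;\tau,\tau)\ge c\tau^Q$ for $\tau\le1$. Hence $\mathcal N_X(\alpha,\alpha)\le C\alpha^Q$ for $\alpha\ge1$, and (4) yields the lower bound. If $Q(x)\equiv Q$, all determinants of total length below $Q$ vanish on $\overline X$. Then $\mathcal N_{K_0}(\alpha,\alpha)\asymp\alpha^Q$. ∎

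It is suggested in [1] that reducing the autonomous error may increase the input-dependent error. On a torus this is unavoidable, unless the drift already has an exact finite-dimensional representation of the quantity of interest.

**Proposition 3.** *Let Assumption 1 hold in the torus case. Let $h\in\mathcal C^1(\mathbb T^n)$ lie in no finite-dimensional subspace of $L^2$ that is invariant under $\psi\mapsto\psi\circ e^{tf}$ for all $t\ge0$. Along any sequence of LTI models with orthonormal liftings whose spans contain $h$, the convergence $e_0\to0$ implies $e_1\to\infty$.*

*Proof.* Otherwise, $e_1$ is bounded along a subsequence, and by (4) we may assume that $N$ is constant. Integrating $\mathcal L_{g_j}\Psi=B\phi_j+r_j$ by parts over $\mathbb T^n$ shows that $B$ is bounded. We may therefore pass to models with $k=0$ and Galerkin matrices $A$, for which $e_0\to0$ and $e_1$ is still bounded.

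For each $\alpha=\beta\ge R$, estimate (2) places all the liftings within $O(1/\alpha)$ of one finite-dimensional space. A subsequence thus converges in $L^2$ to an orthonormal family $\Psi_\infty$, whose span contains $h$. For fixed $t\ge0$, the matrices $e^{At}$ are bounded, and variation of constants gives $\|\Psi\circ e^{tf}-e^{At}\Psi\|_2\to0$. Hence the span of $\Psi_\infty$ is invariant, a contradiction. ∎

In the examples, $\alpha,\beta\ge1$.

**Example 1.** Let $n=2$, $m=1$ and $\det(g,[f,g])\ne0$ on $\overline X$. This covers the forced pendulum and the Duffing and Van der Pol oscillators. Any two independent input brackets contain, in total, $g$ at least twice and $f$ at least once. Therefore

$$
\Lambda\asymp\tau\delta^2,\qquad \mathcal N_{K_0}\asymp\mathcal N_X\asymp\alpha\beta^2,\qquad Q=3.
$$

By Theorem 2, for small $T$ and $\sigma T$ and large $H$, the number of orthonormal observables supported in $K$ that an LTI model can predict to a fixed small relative error is of exact order $\sigma^{-2}T^{-3}$.

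**Example 2.** For a controllable linear system with one input, every input bracket is a multiple of some $\operatorname{ad}_f^ig$. Hence $\mathcal N_X\asymp\alpha^{n(n-1)/2}\beta^n$ and $Q=n(n+1)/2$. The lifted residual grows with the dictionary even for a linear plant.

**Example 3.** Consider the system of [1, Example 2],

$$
\dot x_1=x_1-x_2^2,\qquad \dot x_2=x_2+u,
$$

on $X=(-1,1)^2$, which is backward invariant under the drift. Take $K=[-\frac12,\frac12]^2$ and $K_0=[-\frac14,\frac14]^2$. We compute

$$
[f,g]=(2x_2,-1)^\top,\qquad [f,[f,g]]=-[f,g],\qquad [g,[f,g]]=(2,0)^\top .
$$

Brackets containing $g$ twice are constant multiples of $(1,0)^\top$, and those containing it more often vanish. Hence

$$
\Lambda\asymp\tau\delta^2(|x_2|+\delta),\qquad \mathcal N_{K_0}\asymp\mathcal N_X\asymp\alpha\beta^2\log(1+\beta).
$$

Consider LTI models for large orthonormal dictionaries that keep a fixed share of their mass in $K$. If $e_0$ stays bounded, then $e_1\ge c\sqrt{N/\log N}$. If $e_1$ stays bounded, as in the approach of [8], then $e_0\ge cN$. Both orders are attained with the other error at most $R$. For monomials of degree up to $d$, the first rate is $d/\sqrt{\log d}$. This is close to the linear growth reported in [1], although the normalization there is different.

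In contrast, the spaces $\operatorname{span}\{x_1^ix_2^l:2i+l\le d\}$ are invariant under both $\mathcal L_f$ and $\mathcal L_g$. They give exact bilinear models of arbitrarily large dimension. The divergence in this example is thus caused by the LTI structure alone.

## V. Conclusion

For analytic, strongly accessible systems, the number of observables that an LTI Koopman model can carry at a given residual is governed by the reciprocal volume of reachable sets. The law is two-sided on a torus and holds in an interior form on bounded domains. Exceeding it requires a state-dependent input term whose rank is comparable to the excess.

The results concern the lifted state and give no lower bound for a particular read-out. The constants are not explicit, and sharpness is proved only for errors above a fixed threshold $R$.

## Appendix

Assumption 1 is in force, except in Lemma 5 and the proof of Proposition 2. Let $\Omega$ be a bounded open neighborhood of $\overline X$ such that analyticity and the spanning condition hold near $\overline\Omega$. The first lemma is a standard Noetherian argument; compare [20].

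**Lemma 1.** *There is an $\ell$ such that, near $\overline\Omega$, every input bracket of bidegree $(a,b)$ is a combination, with smooth coefficients, of input brackets $Z_i$ of length at most $\ell$ with $a_i\le a$ and $b_i\le b$. In particular, $Z_1,\dots,Z_q$ span $\mathbb R^n$ on $\overline\Omega$.*

*Proof.* Let $\mathcal O$ be the ring of analytic germs at a point. The ring $\mathcal O[\tau,\delta]$ is Noetherian. Hence the submodule of $\mathcal O[\tau,\delta]^n$ generated by all $\tau^a\delta^bZ$, with $Z$ an input bracket of bidegree $(a,b)$, is generated by those of length at most some $\ell\ge2$. Comparing coefficients of $\tau^a\delta^b$ gives the claim for germs.

The finitely many relations for brackets of length $\ell+1$ hold on a common neighborhood. By the Jacobi identity, a longer bracket is a linear combination of brackets $[V,Z]$ of the same bidegree, with $V\in\{f,g_1,\dots,g_m\}$ and $Z$ an input bracket. The rule $[V,cZ_i]=(\mathcal L_Vc)Z_i+c[V,Z_i]$ and induction on the length give the claim on that neighborhood. Compactness and a partition of unity finish the proof. ∎

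We now add time as a coordinate. For $\tau,\delta\in(0,1]$, define on $\mathbb R\times\Omega$ the fields

$$
Y_0:=\tau(\partial_t+f),\qquad Y_i:=\tau^{a_i}\delta^{b_i}Z_i\quad(1\le i\le q).
$$

Each $Y_i$ is an iterated bracket of $Y_0,\dots,Y_m$. The largest absolute value of an $(n+1)\times(n+1)$ minor of $(Y_0,\dots,Y_q)$ is $\tau\Lambda(x)$, where $\Lambda(x):=\Lambda(x;\tau,\delta)$.

By Lemma 1, $[Y_i,Y_j]=\sum_lc_{ij}^lY_l$ with coefficients bounded in $\mathcal C^\infty$, uniformly in $\tau,\delta$. This is the hypothesis of Street's scaling theorem [14, Theorems 1.2, 4.1 and 5.3]. After rescaling its domain to the open unit ball $\mathbb B\subset\mathbb R^{n+1}$, that theorem reads as follows.

**Lemma 2** (Street). *For all sufficiently small $\tau,\delta>0$ and all $p=(t,x)\in\mathbb R\times\overline X$, there is a smooth embedding $\Phi_p:\mathbb B\to\mathbb R\times\Omega$ with $\Phi_p(0)=p$ such that, uniformly in $p,\tau,\delta$:*

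*(i) $|\det\Phi_p'|\asymp\tau\Lambda(x)$ on $\mathbb B$;*

*(ii) the pullbacks $\Phi_p^*Y_i$ are bounded in every $\mathcal C^l(\mathbb B)$, and the largest absolute value of their $(n+1)\times(n+1)$ minors is $\asymp1$ on $\mathbb B$.*

Uniformity in $t$ follows from translation invariance. Angles are handled by lifting to $\mathbb R^n$, since the images have diameter $O(\tau+\delta)$.

Let $\varrho(p,p')$ be the infimum of all $\epsilon$ such that $p$ is joined to $p'$ in unit time by a path with velocity $\sum_ic_iY_i$, where $\|c\|\le\epsilon$. Let $U(p,\epsilon)$ be the open ball of this distance. On it, time differs from its value at $p$ by less than $\epsilon\tau$. By (ii), there are constants $\xi\in(0,1)$ and $C_1$, with $C_1\xi\le\frac12$, such that

$$
\Phi_p\big(C_1^{-1}\epsilon\,\mathbb B\big)\subset U(p,\epsilon)\subset\Phi_p(C_1\epsilon\,\mathbb B),\qquad 0<\epsilon\le\xi. \tag{5}
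$$

By (i) and (ii), $\Lambda\asymp\Lambda(x)$ on $\Phi_p(\mathbb B)$. Thus, for $\epsilon\le\xi$ and every interval $I$, the measure $d\mu:=dt\,dx/(\tau\Lambda)$ satisfies

$$
\mu(U(p,\epsilon))\asymp\epsilon^{n+1},\qquad \mu(I\times D)=\frac{|I|}{\tau}\,\mathcal N_D(1/\tau,1/\delta). \tag{6}
$$

Next, we show that $n$ input pulses at fixed times fill a set of volume comparable to $\Lambda$. A *pattern* $\pi$ consists of indices $j_1,\dots,j_n\in\{1,\dots,m\}$ and numbers $t_1,\dots,t_n,\theta\ge0$ with $t_{n+1}:=1-n\theta-\sum_{i\le n}t_i\ge0$. For $s\in S:=[-1,1]^n$, put

$$
\gamma_\pi(s,\cdot):=e^{t_{n+1}\tau f}\circ e^{\theta\tau f+s_n\delta g_{j_n}}\circ e^{t_n\tau f}\circ\dots\circ e^{\theta\tau f+s_1\delta g_{j_1}}\circ e^{t_1\tau f}.
$$

Note that $\gamma_\pi(0,\cdot)=e^{\tau f}$. Two patterns are *$\eta$-close* if their indices agree and their numbers $t_1,\dots,t_n,\theta$ differ by at most $\eta$.

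**Lemma 3.** *There are $\eta\in(0,\xi]$ and finitely many patterns $\pi_1,\dots,\pi_J$, each with $\theta=0$ and $t_1,\dots,t_{n+1}>2n\eta$, with the following property. For all small $\tau,\delta$ and every $x\in\overline X$, there are an index $\nu$ and an open set $W$ with $\operatorname{vol}W\ge c\Lambda(x)$ such that $W\subset\gamma_\pi(S,x')$ and*

$$
\frac1{\operatorname{vol}W}\int_Wh\,dy\le C\int_Sh(\gamma_\pi(s,x'))\,ds \tag{7}
$$

*whenever $h\ge0$ is Borel, $\pi$ is $\eta$-close to $\pi_\nu$, and $\varrho((0,x),(0,x'))<\eta$.*

*Proof.* Let $\mathcal F$ be the closure of the set of all tuples $(\Phi_p^*Y_0,\dots,\Phi_p^*Y_m)$ under locally uniform convergence of all derivatives. By Lemma 2(ii), $\mathcal F$ is compact, and the brackets of each $V=(V_0,\dots,V_m)\in\mathcal F$ span $\mathbb R^{n+1}$ everywhere. Moreover, $V_0$ vanishes nowhere, because every nonzero minor in (ii) involves $\Phi_p^*Y_0$.

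*Choice of a pattern.* Fix $V\in\mathcal F$. Following [16], we choose indices $j_i$ and arbitrarily small times $t_i>0$ inductively, so that

$$
F_i(s_1,\dots,s_i,t'):=e^{t'V_0}e^{s_iV_{j_i}}e^{t_iV_0}\cdots e^{s_1V_{j_1}}e^{t_1V_0}(0)
$$

has rank $i+1$ at some $(s^*,0)$ with $s^*$ arbitrarily small. For $i=0$, this holds since $V_0(0)\ne0$.

Let $i<n$. Restricted to $s$ near $s^*$ and small $t'>0$, the map $F_i$ parametrizes a submanifold $\Sigma$ of dimension $i+1\le n$, to which $V_0$ is tangent. Since the brackets span $\mathbb R^{n+1}$, some $V_j$ with $j\ge1$ is not tangent to $\Sigma$ at some point $F_i(\bar s,\bar t)$. Put $j_{i+1}=j$ and $t_{i+1}=\bar t$. At $(\bar s,0,0)$, the range of the differential of $F_{i+1}$ is the tangent space of $\Sigma$ plus $\mathbb RV_j$. This completes the induction. We keep all parameters so small that the paths stay in $\frac12\mathbb B$, $\sum_{i\le n} t_i<\frac12$, and $s^*\in\operatorname{int}S$.

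*Stability.* The map $F_n$ is a local diffeomorphism at $(s^*,0)$. Let $F$ be the map obtained from $F_n$ by perturbing $V$, the times $t_i$ and the initial point $0$, and by replacing $s_iV_{j_i}$ with $\theta V_0+s_iV_{j_i}$. On a small closed ball $S_0\subset S\times[-1,1]$ around $(s^*,0)$, the map $F$ depends continuously in $\mathcal C^1$ on these data.

By the inverse function theorem, there is an open ball $\widetilde W\subset\mathbb B$ such that $F(S_0)\supset\widetilde W$ and $|\det F'|\le C$ on $S_0$ for all sufficiently small perturbations. Finitely many of the resulting neighborhoods of tuples $V$ cover $\mathcal F$. This fixes $\pi_1,\dots,\pi_J$ and, by (5), a suitable $\eta$.

*Return to the original coordinates.* Let $p=(0,x)$, and choose $\nu$ according to the tuple pulled back by $\Phi_p$. Build $F$ from this tuple, the pattern $\pi$ and the initial point $\Phi_p^{-1}(0,x')$. The map $\Theta(t,y):=(t,e^{(\tau-t)f}y)$ has Jacobian $\asymp1$ on $\Phi_p(\mathbb B)$, and

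$$
\Theta\circ\Phi_p\circ F(s,t')=\big(\tau(1-t_{n+1}+t'),\ \gamma_\pi(s,x')\big).
$$

By Lemma 2(i), $|\det\partial_s\gamma_\pi(s,x')|\le C\Lambda(x)$ for $(s,t')\in S_0$.

The set $\Theta\Phi_p(\widetilde W)$ has volume at least $c\tau\Lambda(x)$ and time extent at most $2\tau$. Its spatial projection $W$ therefore has volume at least $c\Lambda(x)$. It does not depend on $\pi$ or $x'$, and it is covered by the points $\gamma_\pi(s,x')$ with $(s,t')\in S_0$. The area formula gives (7). ∎

Put $K_\tau:=e^{-\tau f}K$. For small $\tau,\delta$, the paths defining $\gamma_\pi(s,x)$ with $x\in K_\tau$ stay in $X$. Each of their intermediate points depends on $x$ through a diffeomorphism with Jacobian in $[\frac12,2]$.

**Lemma 4.** *For small $\tau,\delta$, there is a Borel partition of $K$ into at most $C\mathcal N_X(1/\tau,1/\delta)$ cells with the following property. Let $\pi'_\nu$ be $\eta$-close to $\pi_\nu$ for each $\nu$. For every continuous $G:\overline X\to\mathbb R^N$, there is a cellwise constant $\bar G$ with*

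$$
\int_K\|G-\bar G\|^2dx\le C\sum_{\nu=1}^J\int_S\int_{K_\tau}\big\|G(\gamma_{\pi'_\nu}(s,x))-G(e^{\tau f}x)\big\|^2dx\,ds.
$$

*Proof.* Take a maximal subset $\{(0,x_l)\}$ of $\{0\}\times K_\tau$ with mutual $\varrho$-distances at least $\eta$. The balls of radius $\eta/2$ around these points are disjoint and lie in $(-\tau,\tau)\times X$. By (6), there are at most $C\mathcal N_X(1/\tau,1/\delta)$ of them.

Assign each $x\in K_\tau$ to the first center at distance less than $\eta$, and transport this partition to $K$ by $e^{\tau f}$. On the $l$-th cell, let $\bar G$ be the mean of $G$ over the set $W$ that Lemma 3 associates with $x_l$. For $x$ assigned to $x_l$, Jensen's inequality and (7) give

$$
\|G(e^{\tau f}x)-\bar G(e^{\tau f}x)\|^2\le C\sum_{\nu=1}^J\int_S\|G(\gamma_{\pi'_\nu}(s,x))-G(e^{\tau f}x)\|^2ds.
$$

Integration over $K_\tau$ proves the claim. ∎

The last lemma turns bump functions in space-time into a time-independent dictionary. It involves only $Y_0=\tau(\partial_t+f)$ and $Y_j=\delta g_j$ for $1\le j\le m$.

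**Lemma 5.** *Let $\tau,\delta\in(0,1]$ and let $O\subset X$ be open. Let $w_1,\dots,w_L$ be nonzero real smooth functions with disjoint compact supports in $(-\tau,2\tau)\times O$, each satisfying*

$$
\mathfrak q(w):=\sum_{j=0}^m\big(\|Y_jw\|_2^2+\|Y_0Y_jw\|_2^2\big)\le C_0\|w\|_2^2. \tag{8}
$$

*Then there is a finite-dimensional real space $\mathbb V\subset\mathcal C_c^\infty(O)$ with $\dim\mathbb V\ge cL$ such that all $\psi\in\mathbb V$ satisfy*

$$
\tau^2\operatorname{dist}_{L^2}(\mathcal L_f\psi,\mathbb V)^2+\delta^2\sum_{j=1}^m\|\mathcal L_{g_j}\psi\|_2^2\le C_2^2\|\psi\|_2^2. \tag{9}
$$

*The constants $c$ and $C_2$ depend only on $C_0$ and $\omega$.*

*Proof.* We proceed in three steps.

*Counting.* Since the supports are disjoint, (8) holds on the complex span $\mathcal W$ of $w_1,\dots,w_L$. Extend $w\in\mathcal W$ with period $2\pi\tau$ in time, and write $w=\sum_{l\in\mathbb Z}e^{-\mathrm ilt/\tau}\hat w_l(x)$. With $D_l:=\tau\mathcal L_f-\mathrm il$, the form $\mathfrak q$ acts on the $l$-th coefficient as

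$$
\mathfrak q_l(\psi):=\|D_l\psi\|_2^2+\|D_l^2\psi\|_2^2+\delta^2\sum_{j=1}^m\big(\|\mathcal L_{g_j}\psi\|_2^2+\|D_l\mathcal L_{g_j}\psi\|_2^2\big).
$$

Restrict $\mathfrak q_l$ to the finite-dimensional space $\{\hat w_l:w\in\mathcal W\}$, and let $\mathbb V_l$ be its spectral subspace for eigenvalues at most $C_0$. Then $\mathbb V_{-l}=\overline{\mathbb V_l}$.

We claim that $\sum_l\dim\mathbb V_l\ge L$. Otherwise, some nonzero $w\in\mathcal W$ has $\hat w_l\perp\mathbb V_l$ for all $l$. Parseval's identity then gives $\mathfrak q(w)>C_0\|w\|_2^2$, contradicting (8). Fix $l_0$ with $\sum_{|l|\le l_0}\dim\mathbb V_l\ge L$.

*Almost orthogonality.* Let $I\subset\mathbb Z$ be a finite set with gaps at least $\Delta$, and let $h_l\in\mathcal C_c^\infty(O,\mathbb C)$ for $l\in I$. For $l\ne l'$, integration by parts gives

$$
\langle h_l,h_{l'}\rangle=\frac{\mathrm i}{l-l'}\Big(\langle D_lh_l,h_{l'}\rangle+\langle h_l,D_{l'}h_{l'}\rangle+\tau\langle(\operatorname{div}f)h_l,h_{l'}\rangle\Big).
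$$

By Hilbert's inequality in the form of Montgomery and Vaughan [17], the matrix with zero diagonal and entries $1/(l-l')$, for $l,l'\in I$, has norm at most $\pi/\Delta$. Applying this pointwise in $x$ and integrating, we obtain

$$
\Big|\,\big\|\textstyle\sum_l h_l\big\|_2^2-\sum_l\|h_l\|_2^2\,\Big|\le\dfrac{\pi(1+\omega)}{\Delta}\sum_l\big(\|h_l\|_2^2+\|D_lh_l\|_2^2\big). \tag{10}
$$

Fix an integer $\Delta\ge2\pi(1+\omega)(1+C_0)$, and let $\psi=\sum_{l\in I}\psi_l$ with $\psi_l\in\mathbb V_l$. Taking $h_l=\psi_l$ in (10) gives $\sum_l\|\psi_l\|_2^2\le2\|\psi\|_2^2$, so the sum of the spaces is direct. Taking $h_l=D_l\psi_l$ and $h_l=\delta\mathcal L_{g_j}\psi_l$ gives

$$
\Big\|\tau\mathcal L_f\psi-\sum_l\mathrm il\psi_l\Big\|_2^2+\delta^2\sum_j\|\mathcal L_{g_j}\psi\|_2^2\le2\sum_l\mathfrak q_l(\psi_l)\le4C_0\|\psi\|_2^2.
$$

Hence $\bigoplus_{l\in I}\mathbb V_l$ satisfies (9).

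*Choice of a real space.* Split $\{|l|\le l_0\}$ into the singletons with $|l|<\Delta$ and the $\Delta$ classes $\{\Delta\le|l|\le l_0:\ |l|\equiv r \bmod\Delta\}$. One of these fewer than $3\Delta$ sets carries total dimension at least $L/(3\Delta)$.

If it is a class, it is symmetric and has gaps at least $\Delta$. The direct sum is then invariant under conjugation, and we let $\mathbb V$ be its real part.

If it is a singleton $\{l\}$, the real form $\tau^2\|\mathcal L_f\psi\|_2^2+\delta^2\sum_j\|\mathcal L_{g_j}\psi\|_2^2$ is at most $2(C_0+\Delta^2)\|\psi\|_2^2$ on $\mathbb V_l$. By the Courant–Fischer theorem in $\mathbb V_l+\mathbb V_{-l}$, the same bound holds on a real subspace $\mathbb V$ of the same dimension. This implies (9). ∎

Given $\mathbb V$ as in Lemma 5, its *associated model* consists of an orthonormal basis $\Psi$ of $\mathbb V$, the Galerkin matrix $A$, and $B=0$. By (9), every unit vector $v$ satisfies

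$$
\|v^\top r_0\|_2\le C_2/\tau,\qquad \sum_{j=1}^m\|v^\top r_j\|_2^2\le(C_2/\delta)^2. \tag{11}
$$

Moreover, $v^\top Av=-\frac12\int_X(v^\top\Psi)^2\operatorname{div}f\,dx$, so $\|e^{At}\|\le e^{\omega|t|/2}$.

**Proof of Theorem 1.** (a) Let $\tau=1/\alpha$ and $\delta=1/\beta$, and consider a pattern $\pi=\pi_\nu$, for which $\theta=0$. Along the drift, the derivative of $\Psi$ is $A\Psi+r_0$. Along $\delta g_j$, it is $\delta(B\phi_j+r_j)$. Variation of constants along the successive flows gives

$$
\Psi(\gamma_\pi(s,x))=e^{A\tau}\Psi(x)+\sum_{i=1}^ne^{A\tau(t_{i+1}+\dots+t_{n+1})}Bv_i(s,x)+\rho(s,x), \tag{12}
$$

with $v_i(s,x)\in\mathbb R^k$. The term $\rho$ collects the integrals of the residuals along the path, multiplied by matrices of norm at most $\kappa$. The integrals of $r_0$ have total length $\tau$, and those of the other residuals have total length at most $n\delta$. Minkowski's inequality and the Jacobian bounds stated before Lemma 4 yield

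$$
\|\rho(s,\cdot)\|_{L^2(K_\tau)}\le C\kappa(\tau E_0+\delta E_1).
$$

Because the times $t_i$ are fixed, the middle term of (12) lies in a subspace of dimension at most $nk$ that does not depend on $(s,x)$. Let $\ker\Pi$ be the sum of these subspaces over $\nu=1,\dots,J$. Apply $\Pi$ to (12) and subtract the same identity at $s=0$. Lemma 4, with $G=\Pi\Psi$, then gives (2).

Let $\mathcal E\subset\mathbb R^N$ be spanned by $\ker\Pi$ and the values of $\bar\Psi$. Then $\dim\mathcal E\le C(k+\mathcal N_X(\alpha,\beta))$. The variational characterization of eigenvalue sums gives

$$
\sum_{i>\dim\mathcal E}\lambda_i\le\int_K\operatorname{dist}(\Psi,\mathcal E)^2dx\le\int_K\|\Pi\Psi-\bar\Psi\|^2dx, \tag{13}
$$

which proves (3).

(b) For small $\tau,\delta$, take a maximal set $p_1,\dots,p_L\in[0,\tau]\times K_0$ with mutual $\varrho$-distances at least $\xi$. The balls $U(p_l,\xi)$ cover $[0,\tau]\times K_0$, so (6) gives $L\ge c\,\mathcal N_{K_0}(1/\tau,1/\delta)$.

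Fix a nonzero real function $\chi\in\mathcal C_c^\infty\big(\frac{\xi}{2C_1}\mathbb B\big)$ and put $w_l:=\chi\circ\Phi_{p_l}^{-1}$. By (5), the supports lie in the disjoint balls $U(p_l,\xi/2)\subset(-\tau,2\tau)\times\operatorname{int}K$. By Lemma 2, (8) holds with $C_0$ independent of $l,\tau,\delta$.

Apply Lemma 5 with $O=\operatorname{int}K$, $\tau=C_2/\alpha$ and $\delta=C_2/\beta$. These values are small enough if $R$ is large. By (11), the associated model has the stated properties. ∎

**Proof of Theorem 2.** (a) Let $H\ge2/\eta$. For each $\nu$, choose a pattern $\pi'_\nu$ that is $\eta$-close to $\pi_\nu$ and whose numbers are multiples of $1/H$, with a common $\theta\in[\eta/2,\eta]$. Put $\tau=T$ and $\delta=\theta\sigma T$. Then $\gamma_{\pi'_\nu}(s,x)=x(T;x,u_{\nu,s})$, where $u_{\nu,s}\in\mathcal U$ consists of $n$ pulses of heights $s_i\sigma$.

The input $u_{\nu,s}$ is linear in $s$, so the vectors $z_{\rm in}(u_{\nu,s})$ span a space of dimension at most $Jn$. Let $\Pi$ be the orthogonal projection with this kernel. Subtracting the predictions for $u_{\nu,s}$ and for $u=0$ eliminates $z_{\rm free}$ and gives

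$$
\big\|\Pi\Psi\circ\gamma_{\pi'_\nu}(s,\cdot)-\Pi\Psi\circ e^{Tf}\big\|_{L^2(K_\tau)}\le2E_T.
$$

Lemma 4 and (13) prove the claim. The constant $Jn$ is absorbed because the capacity is bounded below.

(b) For the model of Theorem 1(b), variation of constants and a change of variables give

$$
E_T\le CT(E_0+\sigma E_1)\le C\sqrt N\,(T\alpha+\sigma T\beta).
$$

Choose $\alpha=\varepsilon/(2CT)$ and $\beta=\varepsilon/(2C\sigma T)$. Both are at least $R$ if $c$ is small. ∎

**Proof of Proposition 1.** Apply Lemma 3 with $\tau=T$, $\theta=\eta$, $\delta=\eta\sigma T$ and $x'=x$. Then $W\subset\mathcal R(x;T,\sigma)$, which gives the lower bound.

For the upper bound, take $\tau=4T/\xi$ and $\delta=4\sigma T/\xi$. The graph of every admissible trajectory on $[0,2T]$ lies in $U((0,x),\xi)$. This ball therefore contains

$$
\{(T+t,e^{tf}y):\ 0\le t\le T,\ y\in\mathcal R(x;T,\sigma)\},
$$

a set of volume $\asymp T\operatorname{vol}\mathcal R(x;T,\sigma)$. By (5) and Lemma 2(i), the ball has volume at most $C\tau\Lambda(x)$. ∎

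**Proof of Proposition 2.** Take $\tau=\delta=1$. The Lie algebra generated by the analytic fields $Y_0,\dots,Y_m$ has rank at most $n$ at $(0,x^0)\in\mathbb R^{n+1}$. By Nagano's theorem [19], these fields are tangent to a submanifold through $(0,x^0)$ whose dimension equals that rank. Choose local coordinates $(y,\zeta)$, centered at this point, in which the submanifold is $\{\zeta=0\}$.

For a small $\epsilon>0$, fix a nonzero real smooth function $\chi$ with compact support in $\{\|y\|<\epsilon,\ \epsilon<\|\zeta\|<2\epsilon\}$. The functions $w_l:=\chi(y,2^l\zeta)$, $l\ge1$, have disjoint supports.

The $\zeta$-components of $Y_0,\dots,Y_m$ vanish at $\zeta=0$. In the coordinates $(y,2^l\zeta)$, the fields are therefore bounded in $\mathcal C^1$ on the support of $\chi$, uniformly in $l$. Thus (8) holds for all $w_l$ with a single constant $C_0$. Lemma 5 applies for every $L$, with $O$ a fixed small ball around $x^0$, and the associated models have the stated properties. ∎
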